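# Guaranteed Gap-Free Joint Diagonalization at the Tensor PCA Rate via Semidefinite Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating $m$ commuting symmetric $n\times n$ matrices, and a common eigenbasis, from observations with Gaussian noise of variance $\sigma^2$. We give a polynomial-time algorithm with squared Frobenius error $\tilde O(\sigma^2k(n\sqrt m+m))$, where $k\le n$ is the joint rank. The guarantee requires no eigengap, no incoherence and no bound on the signal strength. It holds as an oracle inequality when the matrices do not commute. For $k=m=n$, it lowers the error from $\sigma^2n^3$ to $\tilde O(\sigma^2n^{2.5})$. Under the tensor PCA hardness hypothesis, no polynomial-time estimator improves this rate by a polynomial factor. The main step is a semidefinite program, which we analyze through a sum-of-squares certificate adapted to the unknown eigenvalues. We also obtain guarantees for common principal components and for denoising families with non-orthogonal common factors.

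**Keywords:** Joint diagonalization, common principal components, tensor PCA, semidefinite programming, statistical-computational gaps.

## 1 Introduction

Many unsupervised learning problems reduce to finding one basis that diagonalizes several matrices. Examples include common principal components (Flury, 1984), independent component analysis (Cardoso and Souloumiac, 1993), separation of non-stationary sources (Pham and Cardoso, 2001), and moment methods for latent variable models (Anandkumar et al., 2014a; Kuleshov et al., 2015). The matrices are estimated from data, and the reason for treating them jointly is to average out the estimation noise.

In practice, the off-diagonal entries are minimized by Jacobi rotations (Bunse-Gerstner et al., 1993) or other local methods, which are not known to reach the global optimum. The classical error analysis of that optimum (Cardoso, 1994; Afsari, 2008) is a first-order expansion, and it degenerates when two eigenvectors have similar eigenvalues.

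He and Kressner (2024) proved a guarantee that needs no eigengap. They diagonalize a random combination of the matrices, and bound the off-diagonal error by $O(n^{3.5}m)$ times the Frobenius norm of the noise. A bound of this form cannot show that any noise is removed. Even with a constant in place of $n^{3.5}m$, it would give squared error $O(\sigma^2n^2m)$, which the raw data already achieve.

On the other hand, a commuting family has only $O(n^2+nm)$ parameters. For signals of polynomially bounded norm, exhaustive search over a net attains error $\tilde O(\sigma^2(n^2+nm))$. This leaves a basic question: *without assumptions on the eigenvalues, how much of the noise can be removed in polynomial time?* We answer it with an unconditional upper bound, and a matching lower bound under the tensor PCA hypothesis.

### 1.1 Summary of results

We write a commuting family of joint rank $k$ as a tensor $D=\sum_{i\le k}q_i\otimes q_i\otimes c_i$. The $q_i$ are orthonormal, and the *eigenvalue vectors* $c_i\in\mathbb R^m$ are arbitrary. They may coincide, form clusters at many scales, or have very different lengths.

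Our algorithm returns a family of the same form with expected squared error
$$\tilde O\big(\sigma^2k(n\sqrt m+m)\big).$$
It does not need to know $\sigma$. If the mean of the data is not of this form, the bound gains $O(\log n)$ times the best approximation error (Theorem 1). To our knowledge, for $k=n$ and $m\le n$, no earlier polynomial-time method was known to improve on the raw data by a power of $m$ over this whole class.

The term $\sigma^2km$ is unavoidable for every estimator. Improving the term $\sigma^2kn\sqrt m$ by a factor $n^{\epsilon}$ in polynomial time would solve rank-one tensor PCA below its conjectured threshold (Theorem 2). Thus $k$ arbitrarily arranged components cost, up to logarithms, only $k$ times as much as one.

As an application, suppose $m$ Gaussian populations share their principal axes, and each provides $N\ge n+\log m$ samples. We estimate their covariances with average squared error $\tilde O((n^2/\sqrt m+n)/N)$, compared with $n^2/N$ for the sample covariances. The denoising guarantee also extends to well-conditioned non-orthogonal factors (Theorem 3).

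**Overview of techniques:** We relax least squares to a semidefinite program over moments of an eigenvector $v$ and an eigenvalue vector $x$. When the signal is zero, the noise can be controlled as in tensor PCA: one transposes the blocks of a Gram matrix, which preserves the relevant polynomial and reduces the spectral norm. A fast rate requires a certificate centered at the unknown signal, and there this transposition no longer preserves the polynomial. We show that, for each pair $(i,j)$, it remains valid on the orthogonal complement of $c_i-c_j$. The untransposed part has rank at most two in each block, and its total contribution is of the same order as the main term. We then round the denoised family to an orthonormal basis, losing one logarithmic factor.

### 1.2 Related work

The closest algorithmic guarantee for joint diagonalization is that of He and Kressner (2024), described above. He and Kressner (2026) treat diagonalization by congruence. Kuleshov et al. (2015) give first-order error bounds for jointly diagonalizing a small number of random slices of a tensor. See also Bi et al. (2026) on the sample complexity of multi-environment independent component analysis.

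The case $k=1$ is a form of tensor PCA (Richard and Montanari, 2014). The transposition certificate at zero signal is due to Hopkins et al. (2015) and Barak and Moitra (2016). Orthogonal tensor decomposition (Anandkumar et al., 2014a; Auddy and Yuan, 2023) also requires the $c_i$ to be orthogonal or nearly so. Tensor SVD (Zhang and Xia, 2018) estimates an unrestricted core with $k^2\min\{k,m\}$ entries, so it removes no noise when $k=n\ge m$. Computational barriers involving $\sqrt m$ are known for low-rank matrix mixtures (Lyu and Xia, 2023) and multi-layer block models (Lei et al., 2024).

Several ingredients of the algorithm come from other settings. For $k=n$, our relaxation uses the block symmetry of the Nagaoka–Hayashi program in quantum estimation (Conlon et al., 2021). Gaussian combinations of slices are used by Anandkumar et al. (2014b) and Kuleshov et al. (2015). Our deflation rule is the determinantal sampler of Hough et al. (2006). Damle et al. (2016) use selected columns of a projection to build localized bases, and the potential in our analysis of deflation is the gauge-invariant spread of Marzari and Vanderbilt (1997).

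### 1.3 Notations and preliminaries

We identify a tensor $A\in\mathbb R^{n\times n\times m}$ with its slices $(A_1,\dots,A_m)$, and set $A(u,v):=(u^\top A_lv)_{l\le m}\in\mathbb R^m$. A *symmetric family* is a tensor with symmetric slices. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A tensor with independent standard Gaussian entries is denoted by $G$.

Throughout, $n\ge2$, the letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(nm)$. Define
$$\rho:=(n\sqrt m+m)\log^{3/2}(nm),$$
$$\mathcal D_k:=\Big\{\sum_{i\le k}q_i\otimes q_i\otimes c_i:\ q_i\text{ orthonormal},\ c_i\in\mathbb R^m\Big\}.$$
The class $\mathcal D_n$ consists of all commuting symmetric families. For $D\in\mathcal D_k$, we complete the $q_i$ to an orthonormal basis and put $c_i=0$ for $i>k$.

Let $\mathcal V$ be a finite-dimensional space of real polynomials. A *positive functional over $\mathcal V$* is a linear functional $\Lambda$ on $\operatorname{span}\{fg:f,g\in\mathcal V\}$ with $\Lambda(f^2)\ge0$ for all $f\in\mathcal V$. It satisfies the Cauchy–Schwarz inequality, and we apply it to matrices entrywise.

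A *labelled frame* is a finite collection $\mathcal F=\{(v_j,y_j)\}\subset\mathbb R^n\times\mathbb R^d$ with $\sum_jv_jv_j^\top=I$. Its cost for a symmetric family $B=(B_1,\dots,B_d)$ is
$$\operatorname{cost}_B(\mathcal F):=\Big(\sum_j\sum_{r\le d}|(B_r-y_j(r)I)v_j|^2\Big)^{1/2}.$$

## 2 Joint Diagonalization Algorithm

The algorithm has two stages. The first removes noise and produces a symmetric family $Y$ that need not commute. The second rounds $Y$ to a commuting family.

> **Algorithm 1: Joint diagonalization via semidefinite denoising**
>
> **Input:** tensor $A$, rank $k$, tolerance $\eta>0$.
>
> 1. Solve program (1) within additive error $\eta^2$, and let $Y=Y(\Lambda)$.
> 2. Repeat independently $\lceil\log_2(2+\|Y\|_F^2/\eta^2)\rceil$ times:
>    - Draw $\Theta\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/d)$ entries, where $d=\lceil 20\log n\rceil$. Set $B_r=\sum_l\Theta_{rl}Y_l$.
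>    - Run Procedure 2 on $B$ with $\tau=\eta/n$, and then Procedure 3, to obtain a basis $w_1,\dots,w_n$.
>    - Form $D'=\sum_jw_j\otimes w_j\otimes Y(w_j,w_j)$.
> 3. Keep the $D'$ closest to $Y$ in Frobenius norm.
>
> **Return** the sum $\hat D$ of the $k$ terms of $D'$ with largest norm.

### 2.1 Semidefinite denoising

Let $v\in\mathbb R^n$ and $x\in\mathbb R^m$ be indeterminates, and let $\mathcal V=\operatorname{span}\{v_i,\ x_lv_i\}$. For a positive functional $\Lambda$ over $\mathcal V$, write
$$S(\Lambda):=\Lambda(vv^\top),\qquad Y_l(\Lambda):=\Lambda(x_lvv^\top).$$
We solve
$$\min_\Lambda\ F_A(\Lambda):=\|A\|_F^2-2\langle A,Y\rangle+\Lambda(|x|^2|v|^2)\quad\text{s.t.}\quad S\preceq I,\ \ \operatorname{tr}S\le k.\tag{1}$$
This is a semidefinite program whose moment matrix has order $n(m+1)$.

**Intuition:** Each $D\in\mathcal D_k$ gives a feasible functional $\Lambda_D(f)=\sum_{i\le k}f(q_i,c_i)$, with $Y=D$ and $F_A(\Lambda_D)=\|A-D\|_F^2$. Hence (1) relaxes least squares. Commutativity enters through the identity $(x_lv_i)(x_{l'}v_j)=(x_{l'}v_i)(x_lv_j)$, which every $\Lambda$ respects.

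### 2.2 Rounding to an orthonormal basis

Over a fixed list of labels, the cheapest frame is found by a semidefinite program. Random slices reduce the label dimension to $O(\log n)$, where a ball can be covered at constant relative accuracy by polynomially many points. Procedure 2 alternates between refining the list and using the program to prune it.

> **Procedure 2: Label refinement**
>
> **Input:** symmetric family $B=(B_1,\dots,B_d)$, tolerance $\tau$.
>
> Set $R=\|B\|_F$ and $J=\lceil\log_2(2+R/\tau)\rceil$. Start with the standard basis and zero labels. Repeat $J$ times:
>
> 1. For each current label $y$ and each $h\in\{2R,R,\dots,2^{-J}R\}$, list the points of $y+\frac{h}{2\sqrt d}\mathbb Z^d$ within distance $2h$ of $y$. Project them onto the ball of radius $R$ about zero, and call the resulting list $L$.
> 2. Within additive error $\tau^2$, minimize $\sum_{y\in L}\sum_r\operatorname{tr}\big(Z_y(B_r-y(r)I)^2\big)$ subject to $Z_y\succeq0$ and $\sum_yZ_y=I$.
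> 3. Split each $Z_y$ into rank-one terms with label $y$. By Carathéodory's theorem, reweight this frame to have at most $n^2$ vectors without increasing its cost.
>
> **Return** the last frame.

Procedure 3 turns this frame into a basis.

> **Procedure 3: Random rank-one deflation**
>
> **Input:** labelled frame $\{(v_j,y_j)\}$.
>
> For $t=n,\dots,1$, draw $j$ with probability $|v_j|^2/t$. Output $w_t=v_j/|v_j|$ with label $y_j$, and project all frame vectors onto $w_t^\perp$.

### 2.3 Discussions

**Running time:** We count real arithmetic operations and use standard solvers that return feasible, nearly optimal solutions of semidefinite programs. Both programs above are strictly feasible. The second has a bounded feasible set. In the first, comparison with $\Lambda=0$ and inequality (5) below give $\|Y\|_F\le2\|A\|_F$ and $\Lambda(|x|^2|v|^2)\le4\|A\|_F^2$ at the optimum. A volume comparison shows that each grid in Procedure 2 has at most $C^d=\operatorname{poly}(n)$ points. The expected running time is therefore polynomial in $n$, $m$ and $\log(2+\|A\|_F/\eta)$. We have not optimized the exponent.

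**Order of the stages:** Random slices roughly preserve the ratio between the Frobenius norms of signal and noise. Taking them first would discard the redundancy that the first stage uses.

## 3 Analysis

### 3.1 Estimation guarantee

**Settings of the algorithm in Theorem 1:**

- Any rank $1\le k\le n$ and any tolerance $\eta>0$.

**Conditions for Theorem 1:**

- The input is $A=M+\Psi$, where $M$ is an arbitrary fixed tensor.
- The noise $\Psi$ is centered Gaussian with covariance at most $\sigma^2I$. This allows symmetric, correlated and heteroscedastic noise.

**Theorem 1 (Gap-free guarantee for Algorithm 1).** *The output $\hat D\in\mathcal D_k$ satisfies*
$$\mathbb E\|\hat D-M\|_F^2\le C\log n\,\Big(\inf_{D\in\mathcal D_k}\|M-D\|_F^2+\sigma^2k\rho+\eta^2\Big).$$

Appendix B contains the proof, and those of the two corollaries below. The first converts the bound into parameter estimates.

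**Corollary 1 (Eigenvalues and eigenvectors).** *Let $k=n$, $\eta=\sigma$ and $M=\sum_iq_i\otimes q_i\otimes c_i\in\mathcal D_n$. Write $\hat D=\sum_j\hat q_j\otimes\hat q_j\otimes\hat c_j$. Then, with $\pi$ ranging over permutations,*
$$\mathbb E\min_\pi\frac1n\sum_i|c_i-\hat c_{\pi(i)}|^2\le C\sigma^2\rho\log n.$$
*If also $|c_i-c_j|\ge\gamma$ for all $i\ne j$, then*
$$\mathbb E\,\frac1n\sum_j\Big(1-\max_i\langle q_i,\hat q_j\rangle^2\Big)\le\frac{C\sigma^2\rho\log n}{\gamma^2}.$$

For $m\le n^2$, all but a vanishing fraction of the eigenvectors are thus recovered once $\gamma$ exceeds $\sigma n^{1/2}m^{1/4}$ by a polylogarithmic factor.

**Corollary 2 (Common principal components).** *Let $\Sigma_1,\dots,\Sigma_m$ be commuting covariance matrices with $\|\Sigma_l\|\le1$. Independently for each $l$, let $A_l$ be the empirical second moment of $N\ge n+\log m$ samples from $\mathcal N(0,\Sigma_l)$. Then Algorithm 1, with $k=n$ and $\eta^2=1/N$, satisfies*
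$$\mathbb E\,\frac1m\sum_l\|\hat D_l-\Sigma_l\|_F^2\le\tilde O\Big(\frac{n^2}{N\sqrt m}+\frac nN\Big).$$

### 3.2 Lower bound

The lower bound rests on the following hardness assumption for a single component. Its threshold is the familiar $p^{3/4}$ when $m=p$. Appendix D checks that the low-degree method predicts it for every $m$.

**Hypothesis (Tensor PCA).** *Fix $\epsilon>0$. Let $p\to\infty$, $m\le\operatorname{poly}(p)$ and $\lambda^4\le p^{2-\epsilon}m$. Let $q\in\mathbb R^p$ and $c\in\mathbb R^m$ be independent uniform unit vectors. No polynomial-time test distinguishes $\lambda\,q\otimes q\otimes c+G$ from $G$ with error probability tending to zero.*

**Theorem 2 (Optimality of the rate).** *In the model $A=D+\sigma G$, define the risk of an estimator $\tilde D$ as $\sup_{D\in\mathcal D_k}\mathbb E\|\tilde D-D\|_F^2$.*

1. *Every estimator has risk at least $\sigma^2km$.*
2. *Assume the hypothesis. Fix $\epsilon\in(0,1)$ and a sequence $(n,m,k)$ with $n\to\infty$ and $m\le\operatorname{poly}(n)$. No polynomial-time estimator has risk at most $\sigma^2kn^{1-\epsilon}\sqrt m$ along this sequence.*

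The estimator is not required to take values in $\mathcal D_k$. The proof is in Appendix D.

### 3.3 Extension to non-orthogonal factors

**Theorem 3 (Denoising with well-conditioned factors).** *Let $M_l=P\operatorname{Diag}(c_1(l),\dots,c_n(l))\,Q^\top$, where $P,Q\in\mathbb R^{n\times n}$ have condition number at most $\kappa$ and the $c_i\in\mathbb R^m$ are arbitrary. Given $A=M+\sigma G$ and $\kappa$, a polynomial-size semidefinite program, solved within $\eta^2$, yields $Y$ with*
$$\mathbb E\|Y-M\|_F^2\le C\kappa^4\sigma^2n\rho+2\kappa^2\eta^2.$$

This theorem estimates the tensor and does not return its factors. The program and the proof are in Appendix E.

### 3.4 Proof outline

The error of program (1) is controlled by a seminorm $\nu_D$ of the perturbation (Lemma 1). This seminorm never exceeds the Frobenius norm, which handles model error. For Gaussian noise, its mean square is only $O(k\rho)$ (Lemmas 2 and 3). This is the main estimate of the paper.

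For the second stage, each round of Procedure 2 halves the cost of the frame, up to a term proportional to the distance from a commuting family. In Procedure 3, the step taken in dimension $t$ has expected cost $2/t$ times a potential that is a supermartingale. Summing over $t$ gives the factor $\log n$.

For the lower bound, we hide a tensor PCA instance among other components that are exchangeable with it.

# Appendix

We use three standard facts.

**Fact 1** (Tropp, 2016). For independent centered symmetric $p\times p$ random matrices $X_s$, with $p\ge2$,
$$\mathbb E\Big\|\sum_sX_s\Big\|\le C\Big(\log p\,\Big\|\sum_s\mathbb EX_s^2\Big\|\Big)^{1/2}+C\log p\,\Big(\mathbb E\max_s\|X_s\|^2\Big)^{1/2}.$$

**Fact 2** (see Vershynin, 2018). If $f_1,\dots,f_J\ge0$ are $b$-Lipschitz functions of a standard Gaussian vector with means at most $a$, then $(\mathbb E\max_jf_j^4)^{1/4}\le a+Cb\sqrt{\log(2J)}$. A standard Gaussian $p\times p'$ matrix $X$ satisfies $\mathbb E\|X\|\le\sqrt p+\sqrt{p'}$ and $\mathbb E\|X^\top X-pI\|\le C(\sqrt{pp'}+p')$.

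**Fact 3.** If $\nu$ is a seminorm and $\Psi$ is centered Gaussian with covariance at most $\sigma^2I$, then $\mathbb E\nu(\Psi)^2\le\sigma^2\mathbb E\nu(G)^2$. To see this, add an independent centered Gaussian to reach covariance $\sigma^2I$, and apply Jensen's inequality.

## A Deterministic Noise Condition

For a symmetric family $B$, put $z_l=(x_lI-B_l)v$. Expanding gives, for every feasible $\Lambda$,
$$F_B(\Lambda)=\Lambda\Big(\sum_l|z_l|^2\Big)+\sum_l\operatorname{tr}\big(B_l(I-S)B_l\big),\tag{2}$$
$$Y_l-B_l=\Lambda(vz_l^\top)-(I-S)B_l.\tag{3}$$
For any tensors $A$ and $B$, we also have
$$F_A(\Lambda)-\|A-B\|_F^2=F_B(\Lambda)-2\langle A-B,Y-B\rangle.\tag{4}$$
Both terms in (2) are nonnegative. Taking $B=Y$ in (4) therefore gives
$$\|A-Y\|_F^2\le F_A(\Lambda)\quad\text{for every tensor }A.\tag{5}$$

**Definition 1.** For $D\in\mathcal D_k$ and a tensor $E$, let $\nu_D(E)$ be the least $\nu\ge0$ such that
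$$|\langle E,Y(\Lambda)-D\rangle|\le\nu\sqrt{F_D(\Lambda)}\quad\text{for all feasible }\Lambda.$$

This is a seminorm in $E$, and (5) gives $\nu_D(E)\le\|E\|_F$.

**Lemma 1 (Deterministic guarantee for the first stage).** *For every $D\in\mathcal D_k$, Step 1 of Algorithm 1 gives $\|Y-D\|_F\le2\nu_D(A-D)+\eta$.*

**Proof:** Since $\Lambda_D$ is feasible, $F_A(\Lambda)\le\|A-D\|_F^2+\eta^2$. By (4),
$$F_D(\Lambda)\le2\nu_D(A-D)\sqrt{F_D(\Lambda)}+\eta^2.$$
Hence $\sqrt{F_D(\Lambda)}\le2\nu_D(A-D)+\eta$, and (5) applies. $\square$

### A.1 Gaussian noise has small seminorm

The following lemma is also used for Theorem 3.

**Lemma 2 (Pairwise transposition certificate).** *Let $\Pi_{ij}=\Pi_{ji}$, for $i,j\le n$, be fixed orthogonal projections on $\mathbb R^m$ of corank at most two. Let $\mathcal V$ be a space of polynomials, $v_1,\dots,v_n\in\mathcal V$ and $\zeta_1,\dots,\zeta_n\in\mathcal V^m$. Suppose that each polynomial matrix $\Pi_{ij}\zeta_i\zeta_j^\top\Pi_{ij}$ is symmetric.*

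*For every array $g=(g_{si})_{s,i\le n}$ of vectors in $\mathbb R^m$, there is a symmetric matrix $K(g)$ such that every positive functional over $\mathcal V$ satisfies*
$$\Big|\Lambda\Big(\sum_{s,i}v_s\langle g_{si},\zeta_i\rangle\Big)\Big|^2\le\|K(g)\|\;\Lambda(|v|^2)\;\Lambda\Big(\sum_i|\zeta_i|^2\Big).\tag{6}$$
*If the $g_{si}$ are independent standard Gaussian vectors, then $\mathbb E\|K(g)\|\le C\rho$.*

**Proof:** For an $m\times m$ matrix $X$, define
$$\Gamma_{ij}(X):=X+\Pi_{ij}(X^\top-X)\Pi_{ij}.$$
In an orthonormal basis adapted to $\Pi_{ij}$, this map transposes one diagonal block and fixes the other entries. It is therefore a self-adjoint isometry for the Frobenius inner product. It commutes with transposition and fixes symmetric matrices. By assumption, it also fixes $\zeta_i\zeta_j^\top$.

Let $K_s$ be the symmetric $nm\times nm$ matrix with $(i,j)$ block $\Gamma_{ij}(g_{si}g_{sj}^\top)$, and let $K=\sum_sK_s$. Stack the $\zeta_i$ into a vector $\zeta$, and put $h_s=\sum_i\langle g_{si},\zeta_i\rangle$. As polynomials,
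$$h_s^2=\sum_{i,j}\langle g_{si}g_{sj}^\top,\Gamma_{ij}(\zeta_i\zeta_j^\top)\rangle=\sum_{i,j}\langle\Gamma_{ij}(g_{si}g_{sj}^\top),\zeta_i\zeta_j^\top\rangle=\zeta^\top K_s\zeta.$$
So $\|K\||\zeta|^2-\sum_sh_s^2$ is a sum of squares of elements of $\mathcal V$. Cauchy–Schwarz applied to $\Lambda(\sum_sv_sh_s)$ now proves (6).

In the Gaussian case, the $K_s$ are independent and $\mathbb EK_s=I$. We bound the two terms of Fact 1.

**Bounding the variance:** For $i\ne i'$, the $(i,i')$ block of $K_s^2$ changes sign under $g_{si}\mapsto-g_{si}$, so its mean is zero. The $(i,i)$ block equals $\sum_jX_jX_j^\top$, where $X_j=\Gamma_{ij}(g_{si}g_{sj}^\top)$.

For $j\ne i$, the entries of $g_{si}g_{sj}^\top$ are centered and uncorrelated with unit variance. The isometry $\Gamma_{ij}$ preserves this property, so $\mathbb EX_jX_j^\top=mI$. For $j=i$, we have $\mathbb E|g_{si}|^2g_{si}g_{si}^\top=(m+2)I$. Hence $\mathbb EK_s^2=(nm+2)I$, and
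$$\sum_s\mathbb E(K_s-I)^2=n(nm+1)I.\tag{7}$$

**Bounding the summands:** Let $W=g_{si}g_{sj}^\top-g_{sj}g_{si}^\top$ and $U_{ij}=I-\Pi_{ij}$. The $(i,j)$ block of $K_s$ is
$$g_{sj}g_{si}^\top+(W-\Pi_{ij}W\Pi_{ij}).$$
Let $\mathsf G_s$ be the $n\times m$ matrix with rows $g_{si}^\top$. For real vectors $\xi_1,\dots,\xi_n$, the first terms give the quadratic form
$$\Big|\sum_{i,j}\langle\xi_i,g_{sj}\rangle\langle\xi_j,g_{si}\rangle\Big|\le\sum_{i,j}\langle\xi_i,g_{sj}\rangle^2\le\|\mathsf G_s\|^2\sum_i|\xi_i|^2.$$
We bound the second terms in Frobenius norm. We have the orthogonal decomposition $W-\Pi_{ij}W\Pi_{ij}=WU_{ij}+U_{ij}W\Pi_{ij}$, and $W$ is antisymmetric. Thus
$$\|W-\Pi_{ij}W\Pi_{ij}\|_F^2\le2\|WU_{ij}\|_F^2\le4|g_{si}|^2|U_{ij}g_{sj}|^2+4|g_{sj}|^2|U_{ij}g_{si}|^2.$$
Summing over blocks gives
$$\|K_s\|\le\|\mathsf G_s\|^2+\sqrt8\,\beta_s\max_j|g_{sj}|,\qquad\beta_s^2:=\sum_{i,j}|U_{ij}g_{si}|^2.$$
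The function $\beta_s$ is $\sqrt n$-Lipschitz, and $\mathbb E\beta_s^2\le2n^2$ because each $U_{ij}$ has rank at most two. The functions $\|\mathsf G_s\|$ and $|g_{sj}|$ are $1$-Lipschitz, with means at most $\sqrt n+\sqrt m$ and $\sqrt m$. Fact 2 and Cauchy–Schwarz yield
$$\big(\mathbb E\max_s\|K_s-I\|^2\big)^{1/2}\le C\big(m+n\sqrt{m+\log n}\big).\tag{8}$$
Inserting (7) and (8) in Fact 1 gives $\mathbb E\|K-nI\|\le C\rho$, which finishes the proof. $\square$

**Lemma 3.** *For every $D\in\mathcal D_k$, we have $\mathbb E\nu_D(G)^2\le Ck\rho$.*

**Proof:** Use the eigenbasis of $D$ as coordinates. The vectors $g_{si}=G(q_s,q_i)$ are independent standard Gaussians. Put $\zeta_i=v_i(x-c_i)$. By (2), $F_D(\Lambda)=a^2+b^2$, where
$$a^2=\Lambda\Big(\sum_i|\zeta_i|^2\Big),\qquad b^2=\sum_i(I-S)_{ii}|c_i|^2.$$
By (3),
$$\langle G,Y-D\rangle=\Lambda\Big(\sum_{s,i}v_s\langle g_{si},\zeta_i\rangle\Big)-\sum_{s,i}(I-S)_{si}\langle g_{si},c_i\rangle.$$

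Let $\Pi_{ij}$ project onto $(c_i-c_j)^\perp$. Then $\Pi_{ij}(x-c_i)=\Pi_{ij}(x-c_j)$, so $\Pi_{ij}\zeta_i\zeta_j^\top\Pi_{ij}$ is symmetric. By Lemma 2 and $\operatorname{tr}S\le k$, the first term is at most $\sqrt{k\|K\|}\,a$ in absolute value.

For the second term, define
$$\chi^2=\sum_s\sum_{i:\,c_i\ne0}\langle g_{si},c_i/|c_i|\rangle^2,$$
whose mean is at most $nk$. Since $(I-S)^2\preceq I-S$, Cauchy–Schwarz bounds that term by $\chi b$. Therefore $\nu_D(G)^2\le k\|K\|+\chi^2$, and we take expectations. $\square$

## B Proof of Theorem 1 and Its Corollaries

The following guarantee for the second stage is proved in Appendix C.

**Lemma 4 (Rounding).** *Let $Y$ be a symmetric family at Frobenius distance $\delta$ from $\mathcal D_n$. The family kept in Step 3 of Algorithm 1 satisfies $\mathbb E\|D'-Y\|_F^2\le C(\delta^2\log n+\eta^2)$.*

**Proof of Theorem 1:** Fix $D\in\mathcal D_k$. The $n\times nm$ matrix $[D'_1\cdots D'_m]$ has left singular vectors $w_j$ and singular values $|Y(w_j,w_j)|$. Hence $\hat D$ is its best rank-$k$ approximation. The corresponding matrix for $D$ has rank at most $k$, so
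$$\|\hat D-D\|_F\le2\|D'-D\|_F\le2\|D'-Y\|_F+2\|Y-D\|_F.$$
Since $\delta\le\|Y-D\|_F$, Lemmas 1 and 4 give, for every input $A$,
$$\mathbb E\big[\|\hat D-D\|_F^2\mid A\big]\le C\log n\,\big(\nu_D(A-D)^2+\eta^2\big).\tag{9}$$
Now $\nu_D(A-D)\le\|M-D\|_F+\nu_D(\Psi)$. Fact 3 and Lemma 3 give $\mathbb E\nu_D(\Psi)^2\le C\sigma^2k\rho$. The triangle inequality and an infimum over $D$ finish the proof. $\square$

**Proof of Corollary 1:** Expanding each slice in the matrices $q_i\hat q_j^\top$ gives
$$\|\hat D-M\|_F^2=\sum_{i,j}\langle q_i,\hat q_j\rangle^2|c_i-\hat c_j|^2.$$
The weights form a doubly stochastic matrix, so Birkhoff's theorem gives the first claim, as in the proof of the Hoffman–Wielandt inequality. For each $j$, at most one $c_i$ is at distance less than $\gamma/2$ from $\hat c_j$. This gives the second claim. $\square$

**Proof of Corollary 2:** We apply (9) with $D=(\Sigma_l)_l$, working in the common eigenbasis. In this basis the coordinates of each sample are independent. The diagonal part of $A-D$ has expected squared Frobenius norm at most $2nm/N$.

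Let $T$ be a uniformly random subset of $\{1,\dots,n\}$. Let $E^T$ keep the entries of each $A_l$ in $T\times T^c$, and set the others to zero. The off-diagonal part of $A-D$ equals $4\,\mathbb E_TE^T$.

Condition on $T$ and on the matrices $X_l\in\mathbb R^{N\times|T^c|}$ of sample coordinates in $T^c$. Then $E^T$ is centered Gaussian with covariance at most $N^{-2}\max_l\|X_l\|^2\,I$. Fact 2 gives $\mathbb E\max_l\|X_l\|^2\le CN$. By Fact 3, Lemma 3 and convexity, $\mathbb E\nu_D(A-D)^2\le Cn\rho/N$. Substituting in (9) and dividing by $m$ proves the claim. $\square$

## C Rounding Process

Three properties of the cost follow from its definition and $\sum_jv_jv_j^\top=I$.

- **(F1)** $|\operatorname{cost}_B(\mathcal F)-\operatorname{cost}_{B'}(\mathcal F)|\le\|B-B'\|_F$.
- **(F2)** If $D=\sum_{i\le n}q_i\otimes q_i\otimes c_i$ with orthonormal $q_i$, then $\operatorname{cost}_D(\mathcal F)^2=\sum_{i,j}\langle q_i,v_j\rangle^2|c_i-y_j|^2$.
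- **(F3)** If the $v_j$ form an orthonormal basis, then $\operatorname{cost}_B(\mathcal F)=\|B-\sum_jv_j\otimes v_j\otimes y_j\|_F$. The best labels are then $y_j=B(v_j,v_j)$.

**Lemma 5 (Contraction in Procedure 2).** *If $B$ is at distance $\varepsilon$ from the commuting symmetric families, Procedure 2 returns a frame of cost at most $3\varepsilon+5\sqrt n\,\tau$.*

**Lemma 6 (Deflation).** *Procedure 3 turns a labelled frame $\mathcal F$ into a labelled orthonormal basis $\mathcal W$ with $\mathbb E\operatorname{cost}_B(\mathcal W)^2\le(6+4\log n)\operatorname{cost}_B(\mathcal F)^2$.*

**Proof of Lemma 4:** Let $D=\sum_iq_i\otimes q_i\otimes c_i$ be a nearest point of $\mathcal D_n$ to $Y$. In one trial, put $D^\Theta=\sum_iq_i\otimes q_i\otimes\Theta c_i$.

Since $\mathbb E\|B-D^\Theta\|_F^2=\delta^2$, we have $\|B-D^\Theta\|_F\le4\delta$ except with probability $1/16$. The bound $\Pr[\chi_d^2\le d/4]\le e^{-0.3d}$ and a union bound show that, except with probability $1/16$,
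$$|\Theta(c_i-c_{i'})|\ge|c_i-c_{i'}|/2\quad\text{for all }i,i'.$$
Given these two events, Lemmas 5 and 6 and Markov's inequality give, except with probability $1/4$,
$$\operatorname{cost}_B(\mathcal W)\le C(\delta\sqrt{\log n}+\eta).$$

Suppose all three events hold, and write $\mathcal W=\{(w_j,y_j)\}$. Let $i(j)$ minimize $|\Theta c_i-y_j|$. For every $i$,
$$|c_i-c_{i(j)}|\le2|\Theta c_i-\Theta c_{i(j)}|\le4|\Theta c_i-y_j|.$$
Relabel $w_j$ by $c_{i(j)}$. Properties (F1)–(F3) show that the family $D'$ of this trial satisfies
$$\|Y-D'\|_F\le\delta+4\operatorname{cost}_{D^\Theta}(\mathcal W)\le17\delta+4\operatorname{cost}_B(\mathcal W)\le C(\delta\sqrt{\log n}+\eta).$$
Each trial therefore succeeds with probability at least $1/2$. We always have $\|Y-D'\|_F\le\|Y\|_F$. So the event that all trials fail contributes at most $\eta^2$ to the expectation. $\square$

### Proof of auxiliary lemmata

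**Proof of Lemma 5:** Let $D=\sum_iq_i\otimes q_i\otimes c_i$ be a nearest commuting family to $B$. Then $c_i=B(q_i,q_i)$, so $|c_i|\le R$. For a list $L$, define
$$\Delta(L)=\Big(\sum_i\operatorname{dist}(c_i,L)^2\Big)^{1/2}.$$
Suppose the current frame has cost $f$ and label set $L_0$. Since $\sum_j\langle q_i,v_j\rangle^2=1$, properties (F2) and (F1) give $\Delta(L_0)\le f+\varepsilon$.

Let $s=\operatorname{dist}(c_i,L_0)\le2R$, and take the smallest listed radius $h\ge s$. Either $h\le2s$ or $h\le\tau$. The grid around the nearest label has a point within $h/4$ of $c_i$, and projection onto the ball does not increase this distance. Thus $\operatorname{dist}(c_i,L)\le s/2+\tau$, and
$$\Delta(L)\le(f+\varepsilon)/2+\sqrt n\,\tau.$$

Giving each $q_i$ the label in $L$ nearest to $c_i$ is feasible in Step 2, with cost at most $\varepsilon+\Delta(L)$. The next frame therefore has cost at most
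$$f/2+3\varepsilon/2+(\sqrt n+1)\tau.$$
The initial cost is $R$, and $2^{-J}R\le\tau$. Iterating proves the lemma. $\square$

**Proof of Lemma 6:** Let $V$ have the initial frame vectors as columns, so $VV^\top=I$. Let $X_r=\operatorname{Diag}(y_j(r))_j$. For an orthogonal projection $P$ of the same size, define
$$\Omega(P):=\sum_r\|(I-P)X_rP\|_F^2=\frac12\sum_{j,j'}P_{jj'}^2|y_j-y_{j'}|^2.$$
Both expressions equal $\frac12\sum_r\|X_rP-PX_r\|_F^2$.

Procedure 3 can be described as follows. Start from $P_0=V^\top V$. When the current projection $P$ has rank $t$, draw $j$ with probability $P_{jj}/t$. Put $p=Pe_j/\sqrt{P_{jj}}$, output $w=Vp$, and replace $P$ by $P'=P-pp^\top$. The vectors $p$ form an orthonormal basis of the range of $P_0$. Hence the outputs form an orthonormal basis of $\mathbb R^n$, and $V^\top w=p$.

For this step, let
$$\phi_t=\sum_r|(X_r-y_j(r)I)p|^2,\qquad\psi_t=\sum_r|(I-P)X_rp|^2.$$
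Conditionally on $P$, the second formula for $\Omega$ gives $\mathbb E\phi_t=2\Omega(P)/t$. Since $\mathbb Epp^\top=P/t$, the first gives $\mathbb E\psi_t=\Omega(P)/t$.

The projections $I-P$ and $P'$ are mutually orthogonal and both annihilate $p$. Thus $\psi_t+\sum_r|P'X_rp|^2\le\phi_t$, and
$$\Omega(P')=\Omega(P)-\psi_t+\sum_r|P'X_rp|^2\le\Omega(P)+\phi_t-2\psi_t.$$
So $\Omega$ is a supermartingale, and $\mathbb E\sum_t\phi_t\le2(1+\log n)\,\Omega(P_0)$.

Finally, let $E_r=X_rV^\top-V^\top B_r$, so that $\sum_r\|E_r\|_F^2=\operatorname{cost}_B(\mathcal F)^2$. The identity $(I-P_0)X_rV^\top=(I-P_0)E_r$ gives $\Omega(P_0)\le\operatorname{cost}_B(\mathcal F)^2$. Also,
$$V^\top(B_r-y_j(r)I)w=(X_r-y_j(r)I)p-E_rw.$$
Since $V^\top$ is an isometry, summing squares over $r$ and over the steps yields
$$\operatorname{cost}_B(\mathcal W)^2\le2\sum_t\phi_t+2\operatorname{cost}_B(\mathcal F)^2.$$
Taking expectations proves the lemma. $\square$

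## D Lower Bound Result

**Proof of Theorem 2:** If the $q_i$ are known, the problem contains estimation of an unrestricted Gaussian mean in dimension $km$. Its minimax risk is $\sigma^2km$, which proves part 1.

For part 2, rescale to $\sigma=1$ and suppose such an estimator exists. Set
$$k'=\lceil k/2\rceil,\qquad p=n-k'+1\ge n/2,\qquad\lambda^2=n^{1-\epsilon/4}\sqrt m.$$
The assumed risk is at most $k\lambda^2n^{-3\epsilon/4}$. We construct a test between $B=G$ and $B=\sqrt2\lambda\,q\otimes q\otimes c+G$ in $\mathbb R^{p\times p\times m}$. This contradicts the hypothesis, since $4\lambda^4\le p^{2-\epsilon/4}m$ for large $n$.

**The test:** Draw a fresh standard Gaussian tensor $G'$ and form $B^\pm=(B\pm G')/\sqrt2$. These two tensors have independent standard noise. Place $B^+$ in the upper-left block of an $n\times n\times m$ tensor, and fill the other entries with fresh standard Gaussians. For $p<i\le n$, add $\lambda\,e_i\otimes e_i\otimes c'_i$ with independent uniform unit vectors $c'_i$.

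Conjugate all slices by one Haar orthogonal matrix $O$, run the estimator, and undo the conjugation. Let $X$ be the upper-left block of the result. The statistic is $Z=\langle X,B^-\rangle/\|X\|_F$, with $Z=0$ if $X=0$. Under the null, $Z$ is conditionally standard normal or zero.

**The alternative:** Here the estimator receives $D=\lambda\sum_{i\le k'}q_i\otimes q_i\otimes c_i$ plus independent standard noise, where $(q_1,c_1)=(Oq,c)$. The $q_i$ form a uniformly random orthonormal system, and the $c_i$ are independent uniform unit vectors. Permuting the pairs $(q_i,c_i)$ changes neither their law nor the estimator's input.

Let $E=\tilde D-D$. Since $\sum_i|E(q_i,q_i)|^2\le\|E\|_F^2$, this symmetry gives
$$\mathbb E|E(q_1,q_1)|^2\le2\lambda^2n^{-3\epsilon/4}.$$
By Markov's inequality, with probability tending to one,
$$\langle X,\lambda\,q\otimes q\otimes c\rangle\ge\lambda^2/2,\qquad\|X\|_F\le\lambda+\|E\|_F\le2\lambda n^{1/2-\epsilon/4}.$$
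On this event, $Z$ is conditionally Gaussian with unit variance and mean at least $n^{\epsilon/8}/4$. Thresholding at $n^{\epsilon/8}/8$ gives the test. $\square$

**Remark (Low-degree evidence for the hypothesis).** The squared norm of the degree-$t$ likelihood ratio is $\sum_{j\le t}\mathbb E\langle X,X'\rangle^j/j!$, where $X,X'$ are independent copies of the spike (Kunisky et al., 2019). Odd terms vanish. The term $j=2a$ is at most
$$\frac{\lambda^{4a}(4a-1)!!\,(2a-1)!!}{p^{2a}m^a(2a)!}\le\Big(\frac{e\,t\,\lambda^4}{p^2m}\Big)^a.$$
When $\lambda^4\le p^{2-\epsilon}m$, the sum is therefore $1+o(1)$ up to degree $t=p^{\epsilon/2}$.

## E Non-Orthogonal Factors

Take indeterminates $v,u\in\mathbb R^n$ and $x\in\mathbb R^m$, and let $\mathcal V=\operatorname{span}\{v_i,\ x_lu_i\}$. Over positive functionals, with $S=\Lambda(vv^\top)$, solve
$$\min_\Lambda\ \Lambda\Big(\sum_l|A_lv-x_lu|^2\Big)\quad\text{s.t.}\quad\operatorname{tr}S=n,\ \ S\succeq\kappa^{-2}I.$$
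Return $Y_l=\Lambda(x_luv^\top)S^{-1}$.

**Proof of Theorem 3:** By rescaling the $c_i$, assume $\|P\|=1$ and $\|Q^{-1}\|_F^2=n$. Put $z_l=M_lv-x_lu$ and $a^2=\Lambda(\sum_l|z_l|^2)$. Then $M_l-Y_l=\Lambda(z_lv^\top)S^{-1}$. The entries of $S^{-1/2}v$ are orthonormal under $\Lambda$, so Bessel's inequality gives
$$\|M-Y\|_F\le\kappa a.$$

Summing the evaluations at $(v,u,x)=(Q^{-\top}e_i,Pe_i,c_i)$ gives a feasible functional, and every $z_l$ vanishes at these points. Let $H=\sum_lG_l^\top G_l$. Comparing objectives, and using that both matrices $S$ have trace $n$, we obtain
$$a^2\le2\sigma\Big|\Lambda\Big(\sum_lz_l^\top G_lv\Big)\Big|+2\sigma^2n\|H-nmI\|+\eta^2.\tag{10}$$
Fact 2 gives $\mathbb E\|H-nmI\|\le Cn\sqrt m$.

To bound the cross term, define
$$\zeta_i=\big((P^{-1}z_l)_i\big)_l=(Q^\top v)_i\,c_i-(P^{-1}u)_i\,x,\qquad g_{si}=\big((P^\top G_l)_{is}\big)_l.$$
Then $\sum_lz_l^\top G_lv=\sum_{s,i}v_s\langle g_{si},\zeta_i\rangle$ and $\Lambda(|\zeta|^2)\le\kappa^2a^2$. Let $\Pi_{ij}$ project onto $\{c_i,c_j\}^\perp$. Both $\Pi_{ij}\zeta_i$ and $\Pi_{ij}\zeta_j$ are scalar multiples of $\Pi_{ij}x$, so Lemma 2 applies.

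For any array $g$, let $\mu(g)$ be the least constant such that
$$\Big|\Lambda\Big(\sum_{s,i}v_s\langle g_{si},\zeta_i\rangle\Big)\Big|\le\mu(g)\,\Lambda(|\zeta|^2)^{1/2}$$
for all feasible $\Lambda$. This is a seminorm, and $\mu(g)^2\le n\|K(g)\|$. Our array is centered Gaussian with covariance at most $I$, so Fact 3 and Lemma 2 give $\mathbb E\mu(g)^2\le Cn\rho$. By (10),
$$a^2\le4\sigma^2\kappa^2\mu(g)^2+4\sigma^2n\|H-nmI\|+2\eta^2.$$
Multiplying by $\kappa^2$ and taking expectations completes the proof. $\square$
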